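\documentclass[runningheads,envcountsame,a4paper]{llncs}
\usepackage{amssymb,amsmath}
\usepackage{enumerate}
\usepackage{tikz}
\usetikzlibrary{automata}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\seq}[1]{\left<#1\right>}
\newcommand{\wh}{{\circ}}
\newcommand{\bl}{{\bullet}}

\title{Universality of Two-State Weighted Automata on Infinite Words:
A Short Undecidability Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Universality of Two-State Weighted Automata on Infinite Words}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We consider nondeterministic integer weighted automata that accept an infinite
word when some prefix of it leads to a final state with weight zero. Halava,
Harju, Niskanen and Potapov proved that universality is undecidable for such
automata with five states, and later with three, using the infinite Post
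Correspondence Problem. We give a short proof that assumes only the
undecidability of the halting problem and needs only two states, over a
sufficiently large alphabet. It rests on the observation that the set of all
reachable weights can serve as a queue.
\end{abstract}

\section{Introduction}

Universality problems for automata are a natural source of undecidable
infinite-state games. One player, Defender, spells out an infinite word, and the
other, Attacker, waits for a prefix that a given automaton accepts. Halava,
Harju, Niskanen and Potapov~\cite{HHNP15} used this scenario to study games on
words, matrices and braids. Their work is based on one theorem
\cite[Theorem~2]{HHNP15}: it is undecidable whether a five-state integer
weighted automaton accepts all infinite words, where a word is accepted if some
prefix of it leads to a final state with weight zero.

In this paper we give a simpler proof of that theorem, which also lowers the
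number of states to two (Theorem~\ref{thm:main}). Instead of analysing the
paths of the automaton one at a time, we follow the set of all their weights.
Read as a binary word, this set is a queue. Each input letter appends a fixed
word at the rear and deletes a fixed number of symbols from the front, and
acceptance tests the front symbol. We store data in the distances between the
symbols that avoid acceptance. An input word that is to be rejected then has at
most one choice for each of its letters, and these forced choices run a Turing
machine.

The original proof follows an idea that Halava and Harju~\cite{HH99} used for
finite words. Its automaton guesses and verifies an error in a proposed solution
of the infinite Post Correspondence Problem, whose undecidability is a separate
theorem~\cite{R85}. There are thirteen families of transitions, and the
correctness proof has three cases in one direction and six in the other. A later
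reduction from the same problem needs three states~\cite{HHNP23}, which is the
best earlier bound known to us. Our automaton has three families of transitions,
one invariant gives both directions, and no correspondence problem is used. On
the other hand, our alphabet is larger than the one that~\cite{HHNP15} inherits
from small instances of that problem. The theorem itself does not restrict the
alphabet.

We keep from~\cite{HH99,HHNP15} the idea that a weight measures the distance
between a writing position and a reading position. A related use of the set of
all runs as a queue is known for timed automata~\cite{ADOW05}. The rewriting
that our queue performs is a lag system in the sense of Wang~\cite{W63}. It is
known that lag systems simulate Turing machines, see~\cite{W63} and, for the
variant used here,~\cite{SDZ24}. We include a proof of a few lines, so that the
argument is self-contained.

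Sections~\ref{sec:def} and~\ref{sec:univ} contain the whole proof.
Section~\ref{sec:games} and the Appendix only show how the weighted Word Game
of~\cite{HHNP15} is obtained from the new automaton.

\section{Notations and Definitions}\label{sec:def}

The sets of finite, nonempty finite and infinite words over a finite alphabet
$A$ are $A^*$, $A^+$ and $A^\omega$. We write $\varepsilon$ for the empty word
and $|w|$ for the length of~$w$. Positions are counted from zero, so that
$w=w(0)w(1)\cdots$.

An \emph{integer weighted automaton} $\A=(Q,A,\sigma,q_0,F,\Z)$ has a finite set
of states $Q$, an initial state $q_0$, final states $F\subseteq Q$ and a finite
set of transitions $\sigma\subseteq Q\times A\times Q\times\Z$. The transition
$\seq{q,a,q',z}$ leads from $q$ to $q'$, reads $a$ and has weight $z$. The
\emph{weight} of a finite path is the sum of the weights of its transitions. As
in~\cite{HHNP15}, automata are \emph{complete}: every letter can be read in
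every state. Thus a finite path can be continued along any infinite word.

A word $p\in A^+$ is \emph{accepted} if it is read by a path of weight zero from
$q_0$ to a final state. The language of $\A$ is
\[
L(\A)=\{w\in A^\omega\mid \text{some nonempty prefix of $w$ is accepted}\},
\]
and the \emph{universality problem} asks whether $L(\A)=A^\omega$.

A \emph{lag system} $(B,h,u)$ consists of a finite alphabet $B$, a partial map
$h\colon B^2\to B^+$ and an initial word $u\in B^*$ with $|u|\ge2$. Starting
from $u$, it repeats the step
\[
bct\ \to\ ct\,h(bc)\qquad(b,c\in B,\ t\in B^*).
\]
A step never shortens the word. The system \emph{halts} if it reaches a word on
whose first two letters $h$ is undefined. In the next proof we pair adjacent
cells, a standard device from the theory of cellular automata.

\begin{lemma}\label{lem:lag}
It is undecidable whether a given lag system halts.
\end{lemma}
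\begin{proof}
Take a deterministic Turing machine with a two-way infinite tape, and an input.
Let $C$ be the set of cell contents: the tape symbols, among them the blank
$\square$, and the state-symbol pairs, which mark the scanned cell. In one step,
a cell holding $y$ between cells holding $x$ and $z$ gets a content $f(x,y,z)$
that depends only on this triple. Here $f(\square,\square,\square)=\square$, and
we leave $f(x,y,z)$ undefined exactly when $y$ is a state-symbol pair on which
the machine halts. Let $B=C\cup\{[xy]\mid x,y\in C\}$ and, for $x,y,z\in C$, let
\begin{gather*}
h(xy)=[xy],\qquad h([xy][yz])=f(x,y,z),\\
h(\square[\square\square])=h([\square\square]\square)=\square\square.
\end{gather*}
Describe a configuration by any tape segment $x_1\cdots x_m$ that contains the
head and all nonblank cells, and begins and ends with $\square\square$. Let $u$
describe the initial configuration. Writing $y_i=f(x_{i-1},x_i,x_{i+1})$, we have
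\[
x_1\cdots x_m\ \to^{m}\ [x_1x_2]\cdots[x_{m-1}x_m]\,\square\square\
\to^{m-1}\ \square\square\,y_2\cdots y_{m-1}\,\square\square
\]
if the configuration is not halting, and the last word describes the next
configuration. If it is halting, some $y_i$ is undefined and the lag system
halts in the second phase. So the lag system halts if and only if the machine
does. \qed
\end{proof}

\section{Universality for Two-State Automata on $A^\omega$}\label{sec:univ}

We reduce the halting of lag systems to universality. We first describe the
automaton in terms of some parameters, and then choose them to fit a lag system.

A \emph{queue} is a finite word over $\{\wh,\bl\}$. Let $s$ be a positive
integer, and suppose that each letter $a\in A$ comes with a queue $v_a$ and a
positive integer $d_a$. For a queue $X$ with $|Xv_a|>d_a$, define
\[
X\cdot a\ =\ \text{the word $Xv_a$ with its first $d_a$ symbols deleted.}
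\]
The automaton $\A$ has the initial state $q_0$ and the final state $q_1$, see
Figure~\ref{fig:A}. For each $a\in A$ its transitions are
\begin{align*}
&\seq{q_0,a,q_0,\,|v_a|-d_a},\\
&\seq{q_0,a,q_1,\,s+i-d_a}\quad\text{for every $i$ with $v_a(i)=\bl$},\\
&\seq{q_1,a,q_1,\,-d_a}.
\end{align*}
The loops make $\A$ complete.

\begin{figure}
\centering
\begin{tikzpicture}[->,>=stealth,initial text={}]
\node[state,initial] (p) at (0,0) {$q_0$};
\node[state,accepting] (q) at (5,0) {$q_1$};
\path (p) edge[loop above] node {$(a,\,|v_a|-d_a)$} (p)
      (p) edge node[above] {$(a,\,s+i-d_a)$} node[below] {if $v_a(i)=\bl$} (q)
      (q) edge[loop above] node {$(a,\,-d_a)$} (q);
\end{tikzpicture}
\caption{The two-state automaton $\A$.}\label{fig:A}
\end{figure}

We say that a word $p\in A^*$ \emph{stores} the queue $X$ if, among the paths
that start in $q_0$ and read $p$,
\begin{enumerate}[(a)]
\item the one that stays in $q_0$ has weight $|X|-s$, and
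\item the nonnegative weights of those that end in $q_1$ are exactly the
positions of $\bl$ in $X$.
\end{enumerate}
The empty word stores $\wh^s$. By (b), a nonempty word that stores $X$ is
accepted if and only if $X$ begins with $\bl$.

\begin{lemma}\label{lem:queue}
If $p$ stores $X$ and $X\cdot a$ is defined, then $pa$ stores $X\cdot a$.
\end{lemma}
\begin{proof}
The path that stays in $q_0$ gets the weight $|X|-s+|v_a|-d_a=|X\cdot a|-s$.
A path that was in $q_1$ with weight $j$ gets the weight $j-d_a$, which is
negative if $j$ was. The paths that enter $q_1$ on the last letter get the
weights $|X|+i-d_a$ with $v_a(i)=\bl$. So the nonnegative weights in $q_1$ are
the numbers $j-d_a$ with $j\ge d_a$ and $(Xv_a)(j)=\bl$. These are the positions
of $\bl$ in $X\cdot a$. \qed
\end{proof}

Now let $(B,h,u)$ be a lag system with $B=\{0,\ldots,n-1\}$, and let $s=n^2$.
Define a morphism $\varphi$ from $B^*$ to queues by
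\[
\varphi(b)=\bl^{b}\,\wh\,\bl^{2s+nb-1}.
\]
For $y\in B^+$, let $\widehat y$ be $\varphi(y)$ without its leading symbols
$\bl$. The distance between the two symbols $\wh$ in $\varphi(bc)$ is
\[
d_{bc}=2s+nb+c .
\]
These distances lie in the interval $[2s,3s)$, and different pairs $bc$ have
different distances. For example, if $n=2$ then $\varphi(0)=\wh\bl^7$ and
$\varphi(1)=\bl\wh\bl^9$, and the pairs $00,01,10,11$ have the distances
$8,9,10,11$.

The alphabet $A$ consists of the pairs $bc$ on which $h$ is defined, each
regarded as one letter, and a start letter $\$$. The numbers $d_{bc}$ are as
above, and
\[
v_{bc}=\varphi(h(bc)),\qquad v_{\$}=\widehat u,\qquad d_{\$}=s .
\]
This completes the construction of $\A$.

\begin{lemma}\label{lem:step}
Let $a\in A$, and let $y\in B^*$ begin with the letters $bc$. Then
$\wh^s\cdot a$ and $\widehat y\cdot a$ are defined, and the following hold.
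\begin{enumerate}[(i)]
\item If $a=\$$, then $\wh^s\cdot a=\widehat u$. Otherwise $\wh^s\cdot a$ begins
with $\bl$.
\item If $a=bc$, then $\widehat y\cdot a=\widehat{y'}$, where $y\to y'$.
Otherwise $\widehat y\cdot a$ begins with $\bl$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The case $a=\$$ is immediate. Otherwise $\wh^sv_a$ begins with
$\wh^s\varphi(e)$ for some $e\in B$. This prefix has length at least $3s$, and
its last $\wh$ is at position $s+e<2s$. So it has $\bl$ at position
$d_a\in[2s,3s)$.

(ii) The queue $\widehat y$ begins with $\wh\,\bl^{d_{bc}-1}\,\wh\,\bl^{2s-1}$,
a word of length at least $4s$. As $0<d_a<3s$, position $d_a$ lies in this
prefix, and it holds $\wh$ only if $d_a=d_{bc}$, that is, only if $a=bc$. In
that case the symbols before the second $\wh$ are deleted and $\varphi(h(bc))$
is appended, which gives $\widehat{y'}$. \qed
\end{proof}

\begin{theorem}\label{thm:main}
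Given a finite alphabet $A$ and a complete two-state integer weighted automaton
$\A$ over $A$, it is undecidable whether $L(\A)=A^\omega$.
\end{theorem}
\begin{proof}
Construct $\A$ from a lag system whose computation is $u=u_1\to u_2\to\cdots$.
Let $a_0=\$$, and for $k\ge1$ let $a_k$ be the pair with which $u_k$ begins. By
Lemmas~\ref{lem:queue} and~\ref{lem:step} and induction on $k\ge1$, whenever
$u_k$ exists,
\begin{quote}
$a_0\cdots a_{k-1}$ is the only word in $A^k$ with no accepted prefix, and it
stores~$\widehat{u_k}$.
\end{quote}
If the system halts at $u_k$, then $a_k\notin A$. By the same two lemmas,
$a_0\cdots a_{k-1}a$ is then accepted for every $a\in A$, and so
$L(\A)=A^\omega$. If it does not halt, then
$L(\A)=A^\omega\setminus\{a_0a_1a_2\cdots\}$. The theorem follows from
Lemma~\ref{lem:lag}. \qed
\end{proof}

Adding unreachable states with loops gives the result for every larger number of
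states, and in particular for five. If the Turing machine in Lemma~\ref{lem:lag}
is a fixed universal one, then only $u$ varies. Hence the alphabet can be fixed,
together with all transitions that do not read $\$$. We make no claim about
automata with one state.

The two variants in~\cite[Corollary~3 and Theorem~4]{HHNP15} also hold with two
states. Let $L_R(\B)$ be the set of infinite words that have a nonempty prefix
whose reversal is accepted by $\B$.

\begin{corollary}
For two-state integer weighted automata, universality remains undecidable when
both states are final. For two-state automata $\B$ it is also undecidable
whether $L_R(\B)=A^\omega$.
\end{corollary}
\begin{proof}
Making $q_0$ final does not change $L(\A)$: on the nonempty prefixes of the
rejected word, if there is one, the path that stays in $q_0$ has the weights
$|\widehat{u_k}|-s>0$. For the second claim, obtain $\B$ from $\A$ by reversing
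all transitions and exchanging the initial and the final state. Then
$L_R(\B)=L(\A)$. \qed
\end{proof}

\section{An Application to Attacker-Defender Games}\label{sec:games}

A \emph{weighted Word Game}~\cite{HHNP15} is played in $G\times\Z$, where $G$ is
a free group. Each player has a finite set of moves from $G\times\Z$, and an
initial position $(g,0)$ is given. In each round, first Defender and then
Attacker multiplies the position on the right by a move. Attacker wins by
reaching $(\varepsilon,0)$. We write $\overline x$ for the inverse of~$x$.

\begin{theorem}[{\cite[Theorem~6]{HHNP15}}]\label{thm:game}
The existence of a winning strategy for Attacker is undecidable for weighted
Word Games over the free group of rank two.
\end{theorem}

The reduction follows the idea of~\cite{HHNP15}. Defender writes an input for
$\A$, and Attacker erases an accepted prefix by tracing its path backwards. Since
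the proof in~\cite{HHNP15} is written for the five-state automaton, we give the
details for ours in the Appendix. We do not revisit the games on matrices and
braids.

\section*{Appendix}

\begin{proof}[of Theorem~\ref{thm:game}]
The free group on $g_1,\ldots,g_l$ embeds in the free group on $c,d$ by the
standard map $g_i\mapsto c^id\,\overline c^{\,i}$, so we may use any finite rank.
Let $\A$ be the automaton of Section~\ref{sec:univ}, and let $G$ be free on
$A\cup\{q_0,q_1,\bot\}$. The initial position is $(\bot,0)$. Defender has the
moves $(b,0)$ for $b\in A$. Attacker has the moves
\begin{align*}
&\text{\emph{wait}: }(\varepsilon,0), &&\text{\emph{open}: }(q_1,0),\\
&\text{\emph{undo}: }(\overline b\,\overline{q'}\,\overline a\,q,\ z),
&&\text{\emph{close}: }(\overline b\,\overline{q_0}\,\overline\bot,\ 0),
\end{align*}
for all $b\in A$ and $\seq{q,a,q',z}\in\sigma$. By the proof of
Theorem~\ref{thm:main}, it suffices to show that Attacker has a winning strategy
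if and only if $L(\A)=A^\omega$.

If $L(\A)=A^\omega$, Attacker waits until Defender's letters form an accepted
word, and opens. Attacker then undoes the transitions of an accepting path from
last to first and closes, always taking for $b$ the letter just played by
Defender. This reaches $(\varepsilon,0)$.

Conversely, let Defender play the letters of some $w\notin L(\A)$, and suppose
that the play reaches $(\varepsilon,0)$. Counting exponents of $\bot$ shows that
there is exactly one close move. Counting exponents of states then shows that
there is exactly one open move. Append the letters of the play one at a time,
keeping the word reduced. No move contains $\bot$, so $\overline\bot$ must cancel
as it is appended, and this leaves the empty word.

We claim that a positive letter never cancels as it is appended. As long as this
has been true, every move leaves a word that does not end with an inverse letter.
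So Defender's letters and the letter of the open move do not cancel, and no
letter of $A$ in the word comes directly after an inverse letter. The last letter
$q$ of an undo move follows either $\overline a$ or whatever preceded a cancelled
$a$. Neither is $\overline q$, and the claim follows.

Hence an inverse letter that does not cancel at once stays forever, so all of
them cancel at once. It follows that an undo or close move is played only when
the word ends with a state followed by exactly one letter of $A$. Thus Attacker
only waits before the open move, which produces $\bot pq_1$ for a nonempty prefix
$p$ of $w$, and only waits after the close move. A wait between these two moves
would put two letters of $A$ after the state and make closing impossible. So all
of Attacker's moves in between are undo moves, and they turn $\bot pq_1$ into
$\bot q_0$. They therefore trace backwards a path from $q_0$ to $q_1$ that reads
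$p$. Its weight is the final weight of the play, which is zero. Then $p$ is
accepted, contrary to $w\notin L(\A)$. \qed
\end{proof}

\end{document}
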